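# Input-Constrained Predictive Control Barrier Functions from a Curvature Bound on the Nominal Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a Control Barrier Function (CBF) from a finite-horizon prediction of a nominal, possibly unsafe, trajectory, and gives conditions under which it can be enforced with bounded inputs and no backup controller or terminal set. The barrier is the largest excess of the predicted constraint value over a margin that depends on the look-ahead time. The constraint function is assumed to be bounded above. For smooth constraints and unconstrained inputs, we obtain a CBF under only the sensitivity hypothesis of Breeden and Panagou's theorem, without their continuity, maximizer-regularity, alignment, and rate hypotheses. If the margin dominates the curvature of the predicted constraint, then one inequality at one future time is necessary and sufficient for the sublevel sets near zero to be viable under compact convex input constraints. A strict form of this inequality gives safety under sufficiently fast sampling on compact sets. We also bound the conservatism of the certified set, and verify the hypotheses for vehicles with actuator lag of any order and for two-body satellite collision avoidance.

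## I. Introduction

A Control Barrier Function (CBF) turns a state constraint into an affine inequality on the present input, which a small Quadratic Program (QP) can enforce online [2]. Because this inequality ignores the intended motion of the system, it may demand a large, late correction where a small, early one would have sufficed.

Breeden and Panagou [1] addressed this with the Predictive CBF (PCBF). They propagate a nominal path, locate the first local maximum of the constraint along it, and subtract a margin that depends on the time remaining until violation. Their main result [1, Thm. 2] states that this function is a CBF. However, it assumes that the function is absolutely continuous, that the maximizer times are differentiable, that two gradients are aligned, and that the constraint has a bounded growth rate. The first assumption can fail for a double integrator, whatever the margin. The inputs must also be unbounded, and regularity of the controller is assumed. Input constraints and sampled-data control are left open.

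We instead subtract the margin *before* selecting the time of interest. The margin then acts as a budget for how much predicted violation the input can still remove. Its slope is limited by the control authority, and its curvature prevents two future times from making conflicting demands. For a single constraint function that is bounded above, we prove the following.

1. For smooth constraints and unconstrained inputs, the sensitivity hypothesis of [1] alone yields a CBF (Theorem 2).
2. Under second-order regularity and a one-sided curvature condition, a scalar inequality characterizes viability with constrained inputs. Its strict form gives sampled-data safety on compact sets (Theorem 3). Nonsmooth distance constraints are allowed, and no relative degree is assumed.
3. Given an upper bound on the input sensitivity, the certified set contains every state that *any* controller can keep safe with an explicit reduced input bound or added clearance (Theorem 1).

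The closest predictive methods that respect input bounds begin with a known safe behavior. This may be an evading maneuver [3], a backup controller and set [4], [5], a terminal CBF [6], or a subset of a controlled invariant set [7]. The recent predicted-flow CBFs of Safari and Hoagg [8] optimize a control plan online, and their feasibility guarantee also requires a backup set. Theorem 3 uses none of these objects, and its prediction may pass through the obstacle. Other barriers use the predicted closest approach [9] or the time to collision [10]. In [10], differentiability rests on a transversality assumption that excludes grazing encounters, which are permitted here.

Several of our tools are borrowed. The path function, the use of a margin, and the sensitivity identity (4) come from [1]. Maximizing a constraint along a flow appears in [3], [4], [8], and optimizing over separating directions appears in [11]. Correcting a predicted miss by the remaining control authority, and exploiting uniqueness of an extremizer, is the idea behind the regular case of Krasovskii's extremal aiming [12]. The smoothing effect of a convex margin resembles sup-convolution [13], and the limiting argument for viability is standard [14].

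Section II fixes definitions, Section III develops the barrier and its guarantees, Section IV verifies the hypotheses in two applications, and Section V concludes.

## II. Preliminaries

### A. Notations

Let $\mathcal X\subseteq\mathbb R^n$ be open, and write $z=(t,x)\in\mathcal Z\triangleq\mathbb R\times\mathcal X$. The row gradient in $z$ is $\nabla$, and a prime denotes a derivative in the look-ahead time $s$. The norm $\|\cdot\|$ is Euclidean, $e_1$ is the first coordinate vector, and $r_+=\max\{r,0\}$. We write $\alpha\in\mathcal K$ if $\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing with $\alpha(0)=0$.

### B. Control Barrier Functions

Consider the system

$$\dot x=f(z)+g(z)u,\qquad u\in\mathcal U(z)\subseteq\mathbb R^{n_u},\tag{1}$$

with $f,g$ locally Lipschitz, and put $G(z,u)\triangleq(1,f(z)+g(z)u)$. Inputs are *unconstrained* if $\mathcal U\equiv\mathbb R^{n_u}$. They are *constrained* if $\mathcal U(z)$ is nonempty, compact, convex, and continuous in $z$ in the Hausdorff metric.

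A *trajectory* is a solution in $\mathcal Z$ with a measurable, locally bounded input. It is *admissible* if $u(t)\in\mathcal U(z(t))$ almost everywhere. Given a constraint function $h:\mathcal Z\to\mathbb R$, the safe set is $\mathcal S\triangleq\{h\le0\}$.

**Definition 1** (cf. [1, Def. 1]). A locally Lipschitz $\varphi:\mathcal Z\to\mathbb R$ is a *CBF* if, for some $\alpha\in\mathcal K$,

$$\inf_{u\in\mathcal U(z)}\nabla\varphi(z)G(z,u)\le\alpha(-\varphi(z))\tag{2}$$

for almost every $z$ with $\varphi(z)\le0$.

Condition (2) does not by itself produce safe trajectories, as Example 2 will show. We therefore also need the following notion.

**Definition 2.** A relatively closed subset of $\mathcal Z$ is *viable* if each of its points starts an admissible trajectory that stays in the set and eventually leaves every compact subset of $\mathcal Z$.

If admissible inputs can neither drive the state out of $\mathcal X$ nor cause finite escape, such a trajectory exists for all future time.

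## III. Predictive Control Barrier Functions with Input Constraints

We first describe the prediction and choose a time of interest on it. We then define the barrier, bound its zero-sublevel set, and treat unconstrained inputs. Two lemmas lead to the main theorem, after which we discuss the controller and the assumptions.

### A. Path Functions

Let $\mu(z)\in\mathcal U(z)$ be a locally Lipschitz nominal control law. Its *path function* $p(\tau;t,x)$ is the solution of (1) under $u=\mu$ with $p(t;t,x)=x$. Fix a horizon $T>0$. We assume that $p$ is $C^1$ and remains in $\mathcal X$ for $\tau\in[t,t+T]$. A useful input set is

$$\mathcal U_{\bar v}(z)\triangleq\{u:\|u-\mu(z)\|\le\bar v\}.$$

To include distance constraints, let $h=\min_{\nu\in\mathcal N}h_\nu$, where $\mathcal N$ is a compact metric space and $h_\nu,\nabla h_\nu$ are jointly continuous in $(\nu,z)$. For example,

$$\rho-\|r(z)\|=\min_{\|\nu\|=1}\big(\rho-\nu^{\mathrm T}r(z)\big).\tag{3}$$

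We call $h$ *smooth* if $\mathcal N$ is a single point, and then omit $\nu$. For $s\in[0,T]$, define

$$\phi_\nu(s;z)\triangleq h_\nu\big(t+s,p(t+s;z)\big),\qquad b_\nu(s;z)\triangleq\partial_x\phi_\nu(s;z)\,g(z),$$

and $\phi\triangleq\min_\nu\phi_\nu$. An index attaining this minimum is *active* at $(s,z)$.

The flow property gives $\phi_\nu(s;t+\delta,p(t+\delta;z))=\phi_\nu(s+\delta;z)$. Differentiating at $\delta=0$ gives $\nabla\phi_\nu\,G(z,\mu)=\phi_\nu'$, and hence

$$\nabla\phi_\nu(s;z)G(z,u)=\phi_\nu'(s;z)+b_\nu(s;z)\big(u-\mu(z)\big).\tag{4}$$

### B. The Future Time of Interest

A *margin* is a $C^1$ function $m:[0,T]\to\mathbb R$ with $m(0)=0$. Unlike in [1], it need not be monotone or nonnegative.

The barrier of [1] is $H^*=\phi(s_1)-m(s_0)$, where $s_1$ is the first local maximizer of $\phi$. Here $s_0$ is the preceding zero of $\phi$ if $\phi(s_1)>0$, and $s_0=s_1$ otherwise. The first maximizer can jump, so continuity of $H^*$ cannot be proved in general.

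**Example 1.** Let $\ddot y=u\in\mathbb R^2$ and $\mu=-e_1$, and let $h$ be either $\rho-\|y\|$ or $\rho^2-\|y\|^2$. Take $y=(\rho+c)e_1$ and $\dot y=\delta e_1$, with $c>0$. For every $\delta>0$ we have $s_1=0$, so $H^*=h<0$. For $\delta=0$ and small $c$, we have $s_0=\sqrt{2c}$, while $\phi(s_1)$ has a positive limit as $c\to0$. Thus $H^*>0$ there, and $H^*$ is discontinuous for every margin and horizon.

We therefore take the time of interest to be a global maximizer of

$$\psi(s;z)\triangleq\phi(s;z)-m(s),$$

and we write $\psi_\nu\triangleq\phi_\nu-m$.

### C. Construction of the Predictive Control Barrier Function

Define

$$H(z)\triangleq\max_{s\in[0,T]}\psi(s;z),\qquad\mathcal S_H\triangleq\{H\le0\}.\tag{5}$$

The functions $\phi_\nu(s;\cdot)$ are locally Lipschitz uniformly in $(s,\nu)$, so $H$ is locally Lipschitz. Our first result bounds $\mathcal S_H$ from both sides.

**Theorem 1.** *We have $\mathcal S_H\subseteq\mathcal S$. Suppose further that $\|b_\nu(s;z)\|\le\bar\beta(s)$ for all $s,\nu,z$, with $\bar\beta$ continuous, and that $v_0,c\ge0$ satisfy*

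$$v_0\int_0^s\bar\beta(\sigma)\,d\sigma-c\le m(s),\qquad s\in[0,T].\tag{6}$$

*Then $\mathcal S_H$ contains every $z=(t,x)$ that starts a trajectory with $\|u-\mu\|\le v_0$ and $h\le-c$ on $[t,t+T]$.*

*Proof.* Taking $s=0$ in (5) gives $H\ge h$, which proves the inclusion. Along the given trajectory, (4) implies

$$\frac{d}{d\sigma}\phi_\nu\big(s-\sigma;z(t+\sigma)\big)=b_\nu\big(s-\sigma;z(t+\sigma)\big)(u-\mu)$$

for almost every $\sigma\in[0,s]$. Integrating and then minimizing over $\nu$ yields

$$\phi(s;z)\le h(z(t+s))+v_0\int_0^s\bar\beta(\sigma)\,d\sigma.\tag{7}$$

By (6), the right side is at most $m(s)$. ∎

The next assumption, a strict form of [1, Assumption 1], takes the place of a terminal set.

**Assumption 1.** There are $h_{\max}<\infty$ and $\epsilon>0$ such that $h\le h_{\max}$ on $\mathcal Z$ and $m(T)\ge h_{\max}+\epsilon$.

Then $\psi(T;z)\le-\epsilon$, so $s=T$ is never a maximizer in the open band $\mathcal B\triangleq\{|H|<\epsilon\}$. No correction is needed below this band. Our PCBF is accordingly

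$$H_\epsilon\triangleq\max\{H,-\epsilon\},$$

whose zero-sublevel set is $\mathcal S_H$.

**Theorem 2.** *Let the inputs be unconstrained, let $h$ be smooth, and let Assumption 1 hold with $m'(0)\le0$. Suppose that $b(s;z)\ne0$ whenever $s\in(0,T)$ and $\phi'(s;z)>0$. Then $H_\epsilon$ is a CBF, and (2) holds for every $\alpha\in\mathcal K$.*

*Proof.* By Rademacher's theorem, it suffices to consider $z\in\mathcal S_H$ at which $H_\epsilon$ is differentiable. If $H(z)\le-\epsilon$, then $z$ minimizes $H_\epsilon$, so the gradient vanishes and (2) holds.

Otherwise, take a maximizer $s<T$ in (5). The function $H_\epsilon-\psi(s;\cdot)$ is nonnegative and vanishes at $z$, so $\nabla H_\epsilon(z)=\nabla\phi(s;z)$. If $\phi'(s;z)\le0$, then $u=\mu$ gives (2) by (4). If $\phi'(s;z)>0$, then $s\ne0$, because a maximum at zero requires $\phi'(0;z)\le m'(0)\le0$. Hence $b(s;z)\neq0$, and the infimum in (2) is $-\infty$. ∎

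The sensitivity hypothesis follows from that of [1, Thm. 2], which requires $b\ne0$ at all interior times other than local maximizers of $\phi$. The conditions on $m$ restrict only a design choice. The other four hypotheses listed in Section I are not used. In particular, Theorem 2 covers Example 1 with $h=\rho^2-\|y\|^2$, where $b$ is $-2s$ times the predicted position.

A nonzero sensitivity is nevertheless too weak to guarantee safety.

**Example 2.** Let $\dot y=2+\tanh w$, $\dot w=u$, $\mu=0$, and $h=\tanh y$. Then $b(s;z)>0$ for all $s>0$, so Theorem 2 supplies a CBF. Yet $\dot y>1$ under every input, so no trajectory is safe for all time.

To obtain viability with bounded inputs, we compare the margin with both the curvature of the prediction and the control authority.

**Assumption 2.** The functions $p$, $m$, and $h_\nu$ are $C^2$, with the derivatives of $h_\nu$ jointly continuous in $(\nu,z)$. At each $(s,z)$, the active indices form a connected set. There is $L\ge0$ with $LT^2<\pi^2$ such that

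$$\psi_\nu''(s;z)+L\big(\psi_\nu(s;z)+\epsilon\big)<0\tag{8}$$

for all $z\in\mathcal B$, all $s\in[0,T]$, and all active $\nu$.

Connectedness is automatic for smooth $h$. It also holds for (3) when $r$ has at least two components, since the active set is then a point or a whole sphere. For $L=0$, condition (8) reads $\phi_\nu''<m''$. The case $L>0$ accommodates restoring forces such as gravity.

The regularity needed to differentiate the barrier can now be derived. The next two lemmas are proved in the Appendix.

**Lemma 1.** *Under Assumptions 1 and 2, the maximizer $s^*(z)$ in (5) is unique and continuous on $\mathcal B$. The set of critical indices*

$$\mathcal N^*(z)\triangleq\{\nu\text{ active at }(s^*,z):\ \psi_\nu'(s^*;z)\le0,\ \ s^*\psi_\nu'(s^*;z)=0\}$$

*is nonempty and has closed graph over $\mathcal B$.*

**Lemma 2.** *Under Assumptions 1 and 2, each compact $\mathcal C\subset\mathcal B$ admits $C,d_0>0$ such that*

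$$H(\tilde z)\le H(z)+\nabla\phi_\nu(s^*(z);z)(\tilde z-z)+C\|\tilde z-z\|^2\tag{9}$$

*whenever $z\in\mathcal C$, $\nu\in\mathcal N^*(z)$, and $\|\tilde z-z\|\le d_0$. If $h$ is smooth, then $H$ is differentiable on $\mathcal B$, and $s^*$ and $\nabla H$ are locally Lipschitz there.*

By (4) and (9), each critical index bounds the growth of $H$ by an affine function of the input,

$$D_\nu(z,u)\triangleq\phi_\nu'(s^*;z)+b_\nu(s^*;z)\big(u-\mu(z)\big).$$

For $\alpha\in\mathcal K$ and $z\in\mathcal B$, let

$$K_{\rm cbf}(z)\triangleq\big\{u\in\mathcal U(z):D_\nu(z,u)\le\alpha\big((-H(z))_+\big)\text{ for some }\nu\in\mathcal N^*(z)\big\},$$

and let $K_{\rm cbf}=\mathcal U$ outside $\mathcal B$. For $\eta\ge0$, consider the *authority condition*

$$\min_{\nu\in\mathcal N^*(z)}\ \min_{u\in\mathcal U(z)}D_\nu(z,u)\le-\eta\qquad\text{for all }z\in\mathcal B.\tag{10}$$

Critical indices satisfy $\phi_\nu'(s^*;z)\le m'(s^*)$. Thus (10) follows from a test that does not involve the maximizer:

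$$m'(s)+\eta\le\max_{u\in\mathcal U(z)}b_\nu(s;z)\big(\mu(z)-u\big)\qquad\text{for all }s,\nu,z.\tag{11}$$

For $\mathcal U=\mathcal U_{\bar v}$, the right side is $\bar v\|b_\nu(s;z)\|$. Our main result follows.

**Theorem 3.** *Let the inputs be constrained, and let Assumptions 1 and 2 hold.*

*(a) The sets $\{H\le c\}$, $|c|<\epsilon$, are all viable if and only if (10) holds with $\eta=0$.*

*(b) In that case, for every $\alpha\in\mathcal K$, the function $H_\epsilon$ is a CBF and $K_{\rm cbf}$ is everywhere nonempty. Every trajectory that starts in $\mathcal S_H$ and has $u(t)\in K_{\rm cbf}(z(t))$ almost everywhere remains in $\mathcal S_H$.*

*(c) Suppose that (10) holds with $\eta>0$. At each sample $z_j$, choose $u_j\in\mathcal U(z_j)$ and hold it until the next sample. When $H(z_j)\ge-\epsilon/2$, require $D_\nu(z_j,u_j)\le-\eta$ for some critical $\nu$. Then each compact $\mathcal C\subset\mathcal Z$ admits $\Delta_0>0$ such that every hold of length at most $\Delta_0$ starting in $\mathcal C\cap\mathcal S_H$ lies entirely in $\mathcal S_H$.*

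*Proof.* We begin with an estimate for one hold. Let $\mathcal C\subset\mathcal Z$ be compact. The inputs $u\in\mathcal U(z)$ with $z\in\mathcal C$ are bounded. Holding such an input from $z$ therefore gives a solution on a time interval of uniform length, with

$$z(t+\delta)=z+\delta G(z,u)+O(\delta^2)$$

uniformly in $z$ and $u$. If $\mathcal C\subset\mathcal B$, then (4) and (9) give $C_0,\delta_0>0$ such that

$$H(z(t+\delta))\le H(z)+\delta D_\nu(z,u)+C_0\delta^2\tag{12}$$

for all such $z,u$, all $\nu\in\mathcal N^*(z)$, and all $\delta\in[0,\delta_0]$.

*Part (a), sufficiency.* Fix $z_0\in\mathcal B$ and a closed ball $\mathcal C\subset\mathcal B$ centered at $z_0$. Sample with period $\Delta\le\delta_0$, holding an input supplied by (10) on each interval. Velocities in $\mathcal C$ are bounded, so these solutions remain in $\mathcal C$ on an interval $[t_0,t_0+\theta]$ with $\theta>0$ independent of $\Delta$. Summing (12) gives $H\le H(z_0)+C_0\theta\Delta$ on this interval.

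Let $\Delta\to0$. Along a subsequence, the states converge uniformly to some $z(\cdot)$, and the inputs converge weakly in $L^2$. The limits solve (1), because (1) is affine in $u$. For every $\zeta>0$, the inputs eventually lie in

$$\{u(\cdot):\operatorname{dist}\big(u(t),\mathcal U(z(t))\big)\le\zeta\text{ almost everywhere}\}.$$

This set is closed and convex, hence weakly closed. The limit trajectory is therefore admissible, and it satisfies $H\le H(z_0)$.

It follows that every point of $\{H\le c\}$ starts an admissible trajectory that stays in this set for a positive time: use the construction above if $H=c$, and use $\mu$ if $H<c$. By Zorn's lemma, there is a maximal such trajectory, defined on some $[t_0,t_1)$. Suppose that it returns to a compact subset of $\mathcal Z$ at times tending to $t_1$. Then $t_1<\infty$, and local boundedness of admissible velocities forces it to converge to a point of $\{H\le c\}$. It could be prolonged from that point, contradicting maximality.

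*Part (a), necessity.* Fix $z\in\mathcal B$ and take $c=H(z)$. Viability gives an admissible trajectory $z_\delta=z(t+\delta)$ with $H(z_\delta)\le H(z)$. For small $\delta$, choose $\nu_\delta\in\mathcal N^*(z_\delta)$. Applying (9) with base point $z_\delta$ gives

$$\nabla\phi_{\nu_\delta}(s^*(z_\delta);z_\delta)\,(z_\delta-z)\le C\|z_\delta-z\|^2=O(\delta^2).$$

Along a sequence $\delta\downarrow0$, compactness and Lemma 1 give $\nu_\delta\to\nu\in\mathcal N^*(z)$. Along a further subsequence, the mean input on $[t,t+\delta]$ converges to some $u$, which lies in $\mathcal U(z)$ by continuity and convexity of $\mathcal U$. Then $(z_\delta-z)/\delta\to G(z,u)$. Dividing the inequality by $\delta$ and using (4) gives $D_\nu(z,u)\le0$.

*Part (b).* Nonemptiness follows from (10). Where $H$ is differentiable in $\mathcal B$, (9) forces $\nabla H=\nabla\phi_\nu(s^*;z)$ for every critical $\nu$, so (10) gives (2). Points with $H\le-\epsilon$ are treated as in Theorem 2.

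Suppose that a trajectory as in (b) leaves $\mathcal S_H$. Then there are $t_1<t_2$ with $H(z(t_1))=0$ and $0<H(z(t))<\epsilon$ on $(t_1,t_2]$. The function $H(z(t))$ is absolutely continuous. By (9), its derivative is, for almost every such $t$, at most $D_\nu(z(t),u(t))$ for every critical $\nu$. The definition of $K_{\rm cbf}$ makes one of these bounds nonpositive. Thus $H(z(t_2))\le0$, a contradiction.

*Part (c).* Apply (12) on the compact set $\mathcal C\cap\{-\epsilon/2\le H\le0\}$, and take $\Delta_0\le\min\{\delta_0,\eta/C_0\}$. A hold starting in this set satisfies $H\le H(z_j)\le0$. Since $H$ is locally Lipschitz, we may reduce $\Delta_0$ so that $H$ changes by at most $\epsilon/2$ during any hold starting in $\mathcal C$. This covers the case $H(z_j)<-\epsilon/2$. ∎

Under (11), any critical index may be used. Each update then takes one scalar maximization, one sensitivity evaluation, and a projection onto the intersection of $\mathcal U(z)$ with a half-space. For distance constraints, the resulting feedback may be discontinuous where a passing side must be chosen, and part (c) still applies. For smooth constraints, we can prove the controller regularity assumed in [1] on the set $\{H<0\}$.

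**Corollary 1.** *Let Assumptions 1 and 2 hold with $h$ smooth, and let $\alpha(r)=\lambda r$ with $\lambda>0$ and $\lambda\epsilon>\max m'$. Suppose that either the hypotheses of Theorem 2 hold, or $\mathcal U=\mathcal U_{\bar v}$ and (10) holds. Then*

$$u(z)=\operatorname*{arg\,min}_{u\in K_{\rm cbf}(z)}\|u-\mu(z)\|^2$$

*is locally Lipschitz on $\{H<0\}$ and renders that set forward invariant.*

*Proof.* On $\mathcal B$, put $a=\phi'(s^*;z)$ and $b=b(s^*;z)$. Both are locally Lipschitz by Lemma 2. In either case, $a>0$ implies $b\ne0$. For $-\epsilon<H<0$, projection onto the half-space gives

$$u=\mu-\frac{(a+\lambda H)_+}{\|b\|^2}\,b^{\mathrm T},\tag{13}$$

where the correction is zero if $a+\lambda H\le0$. In the constrained case, (10) gives $a\le\bar v\|b\|$, so (13) lies in $\mathcal U_{\bar v}$.

Near a point with $a+\lambda H\ge0$, we have $b\neq0$, so (13) is locally Lipschitz. Near every other point of $\{H<0\}$, the controller equals $\mu$. This includes points with $H=-\epsilon$, since $a\le\max m'<\lambda\epsilon$ on $\mathcal B$. Finally, $\dot H_\epsilon\le-\lambda H_\epsilon$ almost everywhere along solutions, so $H$ cannot reach zero in finite time. ∎

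To interpret the assumptions, suppose that the regularity and connectedness in Assumption 2 hold, that $\phi_\nu''<\kappa$ with $\kappa>0$, and that $\|b_\nu(s;z)\|\ge\beta(s)$ with $\beta$ continuous. For $\mathcal U=\mathcal U_{\bar v}$, choose

$$m(s)=\kappa\Big(\frac{s^2}{2}-\ell s\Big),\qquad\ell=\max_{s\in[0,T]}\Big(s-\frac{\bar v\beta(s)}{\kappa}\Big)_+.$$

Then (8) and (11) hold with $L=\eta=0$, and only $m(T)>h_{\max}$ remains to be checked. The initial dip of $m$ accommodates high relative degree, because no authority is needed where $m'\le0$. The dip has depth at most $\kappa\ell^2/2$, so $\mathcal S_H$ contains every state whose nominal path has that much clearance.

Condition (8) has no counterpart in [1], and it cannot be omitted from Theorem 3.

**Example 3.** Let $\dot y=u\in\mathbb R^2$, $\|u\|\le1$, $\mu=0$, and $h=3-\|y-o(t)\|$, where $o(t)=(3-t)(\cos\pi t,\sin\pi t)$. Take $m(s)=s$, $T=4$, and $\epsilon=1$. Assumption 1, condition (11) with $\eta=0$, and all of Assumption 2 except (8) hold. Also, $H=0$ at $t=0$, $y=0$. From this point, safety at $t=1$ forces $y(1)=e_1=o(2)$. Then $\|y(2)-o(2)\|\le1$, so a collision is unavoidable.

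## IV. Case Studies

We verify the hypotheses analytically for bounded-input versions of the two applications in [1]. Both use the representation (3).

### A. Autonomous Vehicles

Two cars travel on perpendicular straight lanes, with positions $y=(y_1,y_2)$ measured from the intersection. Let $\ddot y=u$, $\mu=k(v^\circ-\dot y)$ with $k>0$, $h=\rho-\|y\|$, and $\mathcal U=\mathcal U_{\bar v}$. The set $\mathcal X=\{\|\dot y-v^\circ\|<\bar v/k\}$ is invariant under all admissible inputs, and solutions exist for all future time. With $\beta(s)=(1-e^{-ks})/k$,

$$\phi_\nu=\rho-\nu^{\mathrm T}\big(y+sv^\circ+\beta(s)(\dot y-v^\circ)\big),\qquad\|b_\nu\|=\beta(s).$$

Choose $m(s)=\bar v\int_0^s\beta$ and any $T$ with $m(T)>\rho$. Then $\phi_\nu''<\bar ve^{-ks}=m''$, and (11) holds with equality for $\eta=0$. Theorem 3 shows that $\mathcal S_H$ is viable. Theorem 1, with $v_0=\bar v$ and $c=0$, shows that no other point of $\mathcal Z$ can be kept safe. Thus the two theorems match exactly in this example.

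The horizon threshold cannot be lowered uniformly in $v^\circ$. If $m(T)<\rho$, choose $s_0>T$ with $m(s_0)<\rho$, and take $\dot y=v^\circ$ and $y=-s_0v^\circ$ with $\|v^\circ\|(s_0-T)\ge\rho$. Then $H\le0$, but (7), applied with horizon $s_0$, shows that every admissible trajectory collides.

Next, let $\mu=0$ and $\|u\|\le\bar v$, and let the command pass through $N$ lags of total time constant $\theta$:

$$\ddot y=w_1,\qquad\tfrac{\theta}{N}\dot w_i=w_{i+1}-w_i\quad(1\le i\le N),\qquad w_{N+1}=u.$$

The relative degree is $N+2$. The set $\mathcal X=\{\|w_i\|<\bar v,\ 1\le i\le N\}$ is invariant under admissible inputs.

**Proposition 1.** *For this system, let $m(s)=\bar v(s^2/2-\theta s)$ and $m(T)>\rho$. For every $N\ge1$, the set $\mathcal S_H$ is viable. It contains every point of $\mathcal Z$ from which an admissible input can maintain $\|y\|\ge\rho+\bar v\theta^2$.*

*Proof.* Along nominal paths, $\phi_\nu''=-\nu^{\mathrm T}w_1<\bar v=m''$. The step response of the lags is $1-Q$, where $Q$ is the tail of an Erlang distribution with shape $N$ and mean $\theta$. Hence

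$$\|b_\nu(s;z)\|=\int_0^s(1-Q)=s-\theta+\int_s^\infty Q\ \ge\ m'(s)/\bar v,$$

and Theorem 3 applies. Moreover,

$$\bar v\int_0^s\|b_\nu\|-m(s)\le\bar v\int_0^\infty\sigma Q(\sigma)\,d\sigma=\frac{\bar v\theta^2}{2}\Big(1+\frac1N\Big)\le\bar v\theta^2.$$

Theorem 1 completes the proof. ∎

### B. Satellite Collision Avoidance

Let $\omega$ be the circular orbital rate at radius $R$, so that gravity is $\Gamma(r)=-\omega^2R^3r/\|r\|^3$. A satellite obeys $\ddot r_1=\Gamma(r_1)+u$, with $\|u\|\le\bar v$ and $\mu=0$. Debris follows a known orbit $\ddot r_2=\Gamma(r_2)$ with $\|r_2\|\ge R$, and $h=\rho-\|r_1-r_2(t)\|$. Let $\mathcal X$ consist of the satellite states whose coasting orbit has perigee radius greater than $R$. The guarantees below apply while the satellite remains in $\mathcal X$.

**Proposition 2.** *Let $\bar v>\omega^2\rho$ and $m(s)=\bar v(1-\cos\omega s)/\omega^2$. Take any $T<\pi/\omega$ with $m(T)>\rho$, for instance $T=\pi/(2\omega)$. Then Assumptions 1 and 2 and condition (11) with $\eta=0$ hold, so $\mathcal S_H$ is viable. It contains every point that starts a trajectory that is safe on $[t,t+T]$ and has $\|u\|\le\bar v/\chi$, where*

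$$\chi=\frac{\sinh^2(\omega T/\sqrt2)}{2\sin^2(\omega T/2)}.$$

*Proof.* Choose $\epsilon>0$ with $m(T)\ge\rho+\epsilon$ and $\bar v>\omega^2(\rho+\epsilon)$.

For $\|r\|\ge R$, the Jacobian of $\Gamma$ is symmetric with eigenvalues in $[-\omega^2,2\omega^2]$. Replacing $\Gamma$ by $-\omega^2r$ for $\|r\|<R$ gives a continuous field with the same bounds. Integrating along the segment from $r_2$ to $r_1$ gives

$$(r_1-r_2)^{\mathrm T}\big(\Gamma(r_1)-\Gamma(r_2)\big)\ge-\omega^2\|r_1-r_2\|^2.$$

Every active index therefore satisfies $\phi_\nu''\le\omega^2(\rho-\phi_\nu)$, with both sides zero when the predicted positions coincide. Since $m''+\omega^2m=\bar v$, condition (8) holds with $L=\omega^2$.

Next, $b_\nu=-\nu^{\mathrm T}Y$, where $Y''=(\partial_r\Gamma)Y$ along the nominal path, $Y(0)=0$, and $Y'(0)=I$. For a unit vector $\xi$, put $q=\|Y\xi\|$. Then $q(0)=0$, $q'(0^+)=1$, and $q''\ge-\omega^2q$ while $q>0$. As in Sturm's comparison argument, $q'\sin\omega s-\omega q\cos\omega s$ starts at zero and is nondecreasing. Hence $q/\sin\omega s$ is nondecreasing, and $q$ cannot vanish on $(0,T]$. This gives the lower bound in

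$$\frac{\sin\omega s}{\omega}\le q(s)\le\frac{\sinh(\sqrt2\,\omega s)}{\sqrt2\,\omega}\triangleq\bar\beta(s).$$

The upper bound follows by iterating $q(s)\le s+2\omega^2\int_0^s(s-\sigma)q(\sigma)\,d\sigma$.

Since $Y$ is square, the same bounds hold for $\|b_\nu\|$. The lower bound gives (11). For the upper bound,

$$\frac{\bar v\int_0^s\bar\beta}{m(s)}=\frac{\sinh^2(\omega s/\sqrt2)}{2\sin^2(\omega s/2)}\le\chi,\qquad0<s\le T,$$

because $\sinh x/x$ increases and $\sin x/x$ decreases on the relevant intervals. Apply Theorem 1 with $v_0=\bar v/\chi$ and $c=0$. ∎

For Earth orbits with $R=7000$ km and $\rho=1$ km, the threshold $\omega^2\rho$ is about $1.16$ mm/s². With $\bar v=10$ mm/s² and $T=460$ s, we obtain $m(T)\approx1.04$ km and $\chi<1.07$. The barrier thus certifies every state that any controller could keep safe within $\mathcal X$ using 93% of the thrust, at any relative speed.

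In all of these case studies, replacing $m(s)$ by $m(s)-\eta s$ for small $\eta>0$ preserves Assumptions 1 and 2, after reducing $\epsilon$ if necessary, and gives (11) with that $\eta$. Theorem 3(c) then applies, at the cost of at most $\eta T$ additional clearance in Theorem 1.

## V. Conclusion

Subtracting the margin before maximizing over the horizon yields a PCBF that needs only a bounded smooth constraint and a sensitivity hypothesis when inputs are unconstrained. Under an additional curvature condition, the construction also handles distance constraints, bounded inputs, and sufficiently fast sampling, without a backup set. The results assume an exact model and a single constraint function, and the admissible sampling period is obtained by compactness. Simultaneous conflicts with several obstacles, and distributed control of several agents, are not resolved here.

## References

[1] J. Breeden and D. Panagou, "Predictive control barrier functions for online safety critical control," arXiv:2204.00208, 2022.

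[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[3] J. Breeden and D. Panagou, "High relative degree control barrier functions under input constraints," arXiv:2106.10345, 2021.

[4] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," *IEEE Conference on Decision and Control*, 2021.

[5] D. E. J. van Wijk, D. Lee, E. Daş, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Generalizations of backup control barrier functions: Expansion and adaptation for input-bounded safety-critical control," arXiv:2603.18450, 2026.

[6] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," arXiv:2105.10241, 2021.

[7] A. Wiltz and D. V. Dimarogonas, "Predictive synthesis of control barrier functions and its application to time-varying constraints," arXiv:2504.15830, 2025.

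[8] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for real-time safe optimal control," arXiv:2606.00297, 2026.

[9] M. Black, M. Jankovic, A. Sharma, and D. Panagou, "Future-focused control barrier functions for autonomous vehicle control," *American Control Conference*, 2023.

[10] B. Barthel Sorensen, M. Black, E. Noorani, and T. P. Sapsis, "A temporal barrier framework for collision avoidance in multi-agent autonomous aerial vehicles," arXiv:2608.14239, 2026.

[11] "Least restrictive hyperplane control barrier functions," arXiv:2510.18643, 2025.

[12] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[13] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, 1986.

[14] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[15] J. M. Danskin, "The theory of max-min, with applications," *SIAM Journal on Applied Mathematics*, vol. 14, 1966.

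## Appendix

*Proof of Lemma 1.* Fix $z\in\mathcal B$, and let $W(s)=\cos\big(\sqrt L\,(s-T/2)\big)$. Then $W>0$ on $[0,T]$ and $W''+LW=0$.

Suppose that $s_1<s_2$ are both maximizers. The function $q=(\psi-H(z))/W$ is nonpositive and vanishes at $s_1$ and $s_2$. It therefore attains its minimum over $[s_1,s_2]$ at some interior point $s_0$. Let $\nu$ be active there, and put $q_\nu=(\psi_\nu-H(z))/W$. Since $q_\nu\ge q$ with equality at $s_0$, the function $q_\nu$ also has a local minimum at $s_0$. At that point,

$$\psi_\nu''+L\big(\psi_\nu-H(z)\big)=Wq_\nu''+2W'q_\nu'\ge0.$$

This contradicts (8), because $-H(z)<\epsilon$. Hence the maximizer is unique. If $z_j\to z$, every limit point of $s^*(z_j)$ maximizes $\psi(\cdot;z)$, so $s^*$ is continuous.

We next use Danskin's theorem [15]. For a minimum over a compact index set of functions whose values and derivatives are jointly continuous, it states that the right derivative is the smallest active derivative and the left derivative is the largest.

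Assumption 1 gives $s^*<T$, so some active index has $\psi_\nu'(s^*;z)\le0$. If $s^*=0$, this index is critical. If $s^*>0$, some active index also has $\psi_\nu'(s^*;z)\ge0$. The active set is connected, so the intermediate value theorem gives an active index with $\psi_\nu'(s^*;z)=0$. Finally, the conditions defining $\mathcal N^*$ are preserved under limits because $s^*$ is continuous. ∎

*Proof of Lemma 2.* By Lemma 1, the triples $(s^*(z),z,\nu)$ with $z\in\mathcal C$ and $\nu\in\mathcal N^*(z)$ form a compact set. At each of them, (8) gives

$$\psi_\nu''<-L\big(H(z)+\epsilon\big)\le0.$$

Thus there are $c_1,C_1,d_1>0$ with the following properties. The closed $d_1$-neighborhood of $\mathcal C$ lies in $\mathcal B$. For each such triple, and all $(\tilde s,\tilde z)\in[0,T]\times\mathcal Z$ with $|\tilde s-s^*(z)|\le d_1$ and $\|\tilde z-z\|\le d_1$, we have $\psi_\nu''(\tilde s;\tilde z)\le-2c_1$, and the Hessian of $\psi_\nu$ in $(s,z)$ has norm at most $C_1$.

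Write $d=\tilde z-z$, $s=s^*(z)$, and $\sigma=s^*(\tilde z)-s$. By uniform continuity of $s^*$, there is $d_0\in(0,d_1]$ such that $\|d\|\le d_0$ implies $|\sigma|\le d_1$. Taylor's theorem then gives

$$\begin{aligned}H(\tilde z)\le\psi_\nu(s+\sigma;\tilde z)\le{}&H(z)+\psi_\nu'(s;z)\sigma+\nabla\phi_\nu(s;z)\,d\\&-c_1\sigma^2+C_1|\sigma|\|d\|+C_1\|d\|^2.\end{aligned}$$

Here $\psi_\nu'(s;z)\sigma\le0$: either the derivative vanishes, or it is negative, $s=0$, and $\sigma\ge0$. Maximizing the remaining terms over $\sigma$ proves (9) with $C=C_1+C_1^2/(4c_1)$.

Now let $h$ be smooth. Combining (9) with $H(\tilde z)\ge\psi(s;\tilde z)$ shows that $H$ is differentiable, with $\nabla H(z)=\nabla\phi(s^*(z);z)$. Optimality of the two maximizers gives $\psi'(s;z)\sigma\le0\le\psi'(s+\sigma;\tilde z)\sigma$. Hence

$$0\le\big(\psi'(s+\sigma;\tilde z)-\psi'(s;z)\big)\sigma\le-2c_1\sigma^2+C_1|\sigma|\|d\|,$$

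so $|\sigma|\le C_1\|d\|/(2c_1)$. Therefore $s^*$ is locally Lipschitz, and so is $\nabla H$. ∎
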